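# On Prediction Targets and Minimal Width of Latent Diffusion Transformers (DiTs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide the residual stream of a latent DiT must be to approximate scores with a bounded Lipschitz constant. The answer depends on what the transformer predicts. Suppose the latent consists of $L$ tokens of dimension $d\ge3$. For clean-data prediction, the minimal width is exactly $d$, and the Lipschitz constant can be arbitrarily close to that of the true denoiser. For noise or velocity prediction on long sequences, the minimal width of a conditional DiT is exactly $2d$ with low-rank attention. It lies between $2d-rm$ and $2d$ with $r$ softmax heads of size $m$. The lower bound holds at every depth, with arbitrary continuous feed-forward layers, and already for mixtures of two Gaussians. A gap of factor about $3/2$ persists without conditioning. Earlier lower bounds for noise prediction need a bottleneck narrower than $d$ or an assumption on the learned representation. Ours need neither, and rest on the Borsuk–Ulam theorem.

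## 1 Introduction

We study which prediction targets a narrow latent DiT can represent. Our starting point is the score network of Hu, Wu, Song and Liu (2024), which has three unusual features:

- It reshapes the latent into tokens without embedding them, so the residual stream has no spare channel.
- Its Lipschitz constant must stay bounded as the error tends to zero. The distribution recovery analysis uses this bound.
- A long skip connection bypasses the transformer, which therefore predicts clean data. The original DiT predicts noise (Peebles and Xie, 2023).

The third feature looks like a matter of convenience, because the two targets differ by a linear function of the input. We ask whether the first two features depend on it.

> **Question 1.** Can a transformer with no spare channel approximate every denoiser with a bounded Lipschitz constant? What is the best constant?

> **Question 2.** If the skip connection is removed or reweighted, how much width is needed to replace it?

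Question 2 also has an empirical side. Li and He (2025) find that narrow DiTs succeed with clean-data prediction where noise prediction fails. Rank arguments explain this when the network has a bottleneck narrower than $d$ (Kang et al., 2026; Kim, 2026). For larger widths, the only lower bound we know assumes that the noisy token is an affine function of the last hidden state (Kang et al., 2026).

**Contributions.**

- **Approximation at Minimal Width.** Width $d$ suffices for clean-data prediction, and width $2d$ suffices for every skip weight. Both constructions attain the optimal global Lipschitz constant (Theorem 3.1).
- **Noise Prediction Doubles the Width.** A noise predictor with fewer than $2dL$ real numbers of working memory must point the wrong way on some input (Theorem 4.1). Hence the minimal width jumps as soon as the target includes any negative multiple of the input (Corollary 4.3).
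- **Unconditional Generation.** For a single data distribution, $3dL/2$ numbers can be necessary (Proposition 4.4).

**Organization.** Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. Appendix A discusses related works. Appendices B and C contain the proofs.

**Notations.** We set $n=dL$ and identify $\mathbb R^n$ with $\mathbb R^{d\times L}$ by reshaping. Columns are tokens, and $d\ge3$ throughout. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Lip}$ for the corresponding Lipschitz constant. $S^k$ is the unit sphere of $\mathbb R^{k+1}$, and $B^n$ is the closed unit ball of $\mathbb R^n$. PL means continuous and piecewise linear with finitely many pieces.

## 2 Background

### 2.1 Latent Scores and Prediction Targets

Following Chen et al. (2023), the data is $Bh$, where $B$ has orthonormal columns and $h\in\mathbb R^n$. The law of $h$ may depend on a prompt $y\in\mathcal Y$. The noisy latent is
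$$x_t=\beta h+\sqrt\sigma z,\qquad \beta=e^{-t/2},\quad \sigma=1-e^{-t},\quad z\sim N(0,I_n).$$
Let $p_{t,y}$ be its density. Fix $0<T_0<T$. We call $c=(t,y)\in\mathcal C:=[T_0,T]\times\mathcal Y$ the condition, and write $P_c$ for the law of $x_t$.

We impose the data assumptions of Hu et al. (2024), uniformly in the prompt. The unconditional case is $|\mathcal Y|=1$.

**Assumption 2.1 (Admissible Families).** The space $\mathcal Y$ is compact and metric, and the law of $h$ is weakly continuous in $y$. Each $p_{0,y}$ is positive and $C^2$. There are positive constants, independent of $y$, such that $p_{0,y}(h)\le A_1e^{-A_2\|h\|^2}$ for $\|h\|\ge A_0$, and $\nabla\log p_{t,y}$ is $L_s$-Lipschitz for all $t\in[0,T]$.

The denoiser is $q(x,c):=x+\sigma\nabla\log p_{t,y}(x)$. Tweedie's formulas give
$$q=\beta\,\mathbb E[h\mid x_t=x,y],\qquad \nabla_xq=\frac{\beta^2}{\sigma}\mathrm{Cov}(h\mid x_t=x,y)\succeq0.\tag{2.1}$$

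For a continuous skip weight $\kappa:[T_0,T]\to\mathbb R$, consider the score network
$$s(\bar x,c)=\frac{B\,[f(x,c)+\kappa(t)x]-\bar x}{\sigma},\qquad x=B^\top\bar x .$$
The true score is $(Bq-\bar x)/\sigma$ (Chen et al., 2023, Lemma 1). So the score error is $\|f-G_\kappa\|/\sigma$, where the **target** is
$$G_\kappa(x,c):=q(x,c)-\kappa(t)x .$$
Up to a nonzero scalar factor, this covers the standard parametrizations.

| Prediction | $\kappa(t)$ |
|---|---|
| Clean data, as in Hu et al. (2024) | $0$ |
| Noise or score | $1$ |
| Velocity (Salimans and Ho, 2022) | $\beta^2$ |
| EDM with data variance $\alpha$ (Karras et al., 2022) | $\beta^2\alpha/(\beta^2\alpha+\sigma)$ |

### 2.2 Score Network and Transformers

A block of type $(r,m,l)$ acts on $Z\in\mathbb R^{w\times L}$ as $\mathrm{FF}\circ\mathrm{Attn}$, where
$$\mathrm{Attn}(Z)=Z+\sum_{i=1}^rW_O^iW_V^iZ\,\mathrm{Softmax}\big((W_K^iZ)^\top W_Q^iZ\big),$$
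$$\mathrm{FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$
Each of the $r$ heads has size $m$, and $W_1$ has $l$ rows.

**Definition 2.1 (Backbone).** A backbone of width $w$ is a map
$$f(x,c)=W_{\rm out}\,\Phi_K\circ\dots\circ\Phi_1(W_{\rm in}x+E).$$
Here the $\Phi_i$ are blocks, $W_{\rm in}\in\mathbb R^{w\times d}$, $W_{\rm out}\in\mathbb R^{d\times w}$, and $E$ is a positional encoding. The depth $K$ is arbitrary. All weights may depend continuously on $c$.

Hu et al. (2024) take $w=d$, $W_{\rm in}=W_{\rm out}=I$ and type $(2,1,4)$.

**Definition 2.2 (Minimal Width).** Let $\mathsf w(\kappa)$ be the least $w$ with the following property. For every admissible family there is $\Lambda<\infty$ such that, for every $\epsilon>0$, some backbone $f$ of width $w$ satisfies
$$\mathrm{Lip}\,f(\cdot,c)\le\Lambda\quad\text{and}\quad\|f(\cdot,c)-G_\kappa(\cdot,c)\|_{L^2(P_c)}\le\epsilon\qquad\text{for all }c\in\mathcal C .$$

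The Lipschitz bound concerns only the end-to-end map. Individual layers are unconstrained.

## 3 Score Approximation at Minimal Width

Let $\Lambda_\kappa:=\sup_c\mathrm{Lip}\,G_\kappa(\cdot,c)$. This is finite, and $\Lambda_0\le1+L_s$.

**Theorem 3.1 (Score Approximation with Optimal Lipschitz Constant).** Let $w=d$ if $\kappa\le0$ on $[T_0,T]$, and let $w=2d$ otherwise. For every admissible family, compact set $Q\subset\mathbb R^n$ and $\epsilon>0$, there is a bounded backbone $f$ of width $w$ and type $(1,1,3)$ such that, for all $c\in\mathcal C$,
$$\|f-G_\kappa\|_{L^2(P_c)}\le\epsilon,\qquad \sup_Q\|f-G_\kappa\|\le\epsilon,\qquad \mathrm{Lip}\,f(\cdot,c)\le\Lambda_\kappa+\epsilon\ \text{ on }\mathbb R^n.$$
All attention logits are zero. The condition enters only through scalar gates on feed-forward branches. If $w=d$, then $W_{\rm in}=W_{\rm out}=I$.

*Proof Sketch.* By (2.1), a denoiser plus a small multiple of the identity is a diffeomorphism. So is every map on the segment joining it to the identity. We split the resulting flow into one-coordinate updates, with convergence in Lipschitz norm. A transformer performs these updates exactly on a cube, using positional offsets as addresses. A front end then controls the Lipschitz constant outside the cube. At width $2d$, we apply the same argument to $(x,x')\mapsto(x,x'+G_\kappa(x))$. The details are in Appendix B. ∎

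**Remark 3.1 (Optimality).** If $\Lambda$-Lipschitz maps converge to $G_\kappa$ in $L^2(P_c)$, then a subsequence converges almost everywhere. Hence $G_\kappa$ is $\Lambda$-Lipschitz, and $\Lambda_\kappa$ cannot be improved.

**Remark 3.2 (Comparing with Existing Works).** Hu et al. (2024, Theorem 3.1) state the Lipschitz bound $O(nL_s)$. Their argument bounds increments only up to an additive $2\epsilon$, which does not control the steep transitions of a quantizing network. Theorem 3.1 supplies a Lipschitz bound for their architecture and removes the factor $n$. We do not claim their bounds on depth or weights.

## 4 Width Lower Bounds for Noise Prediction

### 4.1 Working Memory

Our lower bounds hold for a class much larger than Definition 2.1.

**Definition 4.1 (Networks with Memory $M$).** Let $w\ge d$, and pad the input and output with zero rows to size $w\times L$. A *network* is a finite composition of layers of the following kinds on $\mathbb R^{w\times L}$. All maps below are arbitrary, subject to joint continuity in their arguments.

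- **Additive layer, cost $\ell$:** $Z\mapsto Z+V(c)\,a(Z,c)$, where $a$ takes values in $\mathbb R^\ell$ and $V(c)$ is linear.
- **Summary layer of size $s$, cost $s+w$:** token $j$ becomes $\phi_j(Z_j,S(Z,c),c)$, where $S$ takes values in $\mathbb R^s$.
- **Injective layer, cost $0$:** any map that is injective in $Z$ for each $c$.

The *memory* $M$ is $wL$ plus the largest cost of a layer.

Embeddings, readouts, feed-forward layers, normalization and cross-attention to the prompt are summary layers of size $0$. Softmax self-attention is additive with cost $rmL$. So a backbone with $w\ge d$ has
$$M\le wL+\max\{rmL,w\}.\tag{4.1}$$

Attention with a kernel of rank $k$ is a summary layer of size $r(m+1)k$. This covers linear attention. It also covers the polynomial method of Alman and Song (2023), on which the almost-linear time inference of Hu et al. (2024) is based. There $k=L^{o(1)}$.

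### 4.2 Conditional Generation

Suppose the prompt reveals a signal up to sign, as in real phase retrieval.

**Theorem 4.1 (Narrow Noise Predictors Point the Wrong Way).** Let $c:S^{n-1}\to\mathcal C$ be continuous with $c(-u)=c(u)$. Let $f$ be a network with memory $M<2n$. For all $0<\rho<\lambda$, there are unit vectors $u,v$ with
$$\big\langle f(\lambda u+\rho v,\,c(u)),\,v\big\rangle\le0 .$$

For the prompt $uu^\top$, the input determines the noise $\rho v$ exactly, because the noise is smaller than the signal $\lambda u$. Even so, the predicted noise is not always positively correlated with it.

*Proof Sketch.* Run the network on the two inputs $\pm(\lambda u+\rho v)$ and subtract the hidden states. If the conclusion fails, this difference never vanishes. It starts near the direction $u$ and ends near the direction $v$. Interpolating between the layers gives an odd map $S^{2n-1}\to\mathbb R^M$ with no zero, which is impossible for $M<2n$. The details are in Appendix C. ∎

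We now apply this to admissible data. Fix a time $t$ with $\kappa:=\kappa(t)>0$. Choose $\alpha\in(0,1)$ so small that
$$a:=\kappa-\beta^2\alpha/\bar\sigma>0,\qquad\text{where }\bar\sigma:=\beta^2\alpha+\sigma .$$
For a unit vector $u$, let the prompt $y=uu^\top$ have latent law $\frac12N(\mu u,\alpha I)+\frac12N(-\mu u,\alpha I)$. The target at time $t$ is
$$G_\kappa(x,y)=-ax+\Delta\,u\tanh\big(\beta\mu\langle u,x\rangle/\bar\sigma\big),\qquad\Delta:=\sigma\beta\mu/\bar\sigma.\tag{4.2}$$
The linear predictor $-ax$ ignores the prompt and has uniform error $\Delta$. Narrow networks do essentially no better.

**Theorem 4.2 (Mixtures of Two Gaussians).** Let $\eta\in(0,1)$ and let $\mu$ be sufficiently large. The family above is admissible, and every network $f$ with memory $M<2n$ satisfies the following at time $t$.

1. For some $y$ and some $\|x\|\le2\Delta/a$, we have $\|f(x,y)-G_\kappa(x,y)\|\ge(1-\eta)\Delta$.
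2. If $f$ is $\Lambda$-Lipschitz in $x$, then $\sup_y\|f-G_\kappa\|_{L^2(P_{t,y})}\ge c_0(1+\Lambda)^{-n/2}$, where $c_0>0$ does not depend on the network.

**Corollary 4.3 (Width Dichotomy).** Let $l\ge3$. If $\kappa\le0$ on $[T_0,T]$, then $\mathsf w(\kappa)=d$. If $\kappa(t)>0$ for some $t$, then:

1. With $r$ softmax heads of size $m$ and $L\ge2d$, we have $2d-rm\le\mathsf w(\kappa)\le2d$.
2. With attention replaced by summary layers of size $s$, where $1\le s\le L-2d$, we have $\mathsf w(\kappa)=2d$.

For the blocks of Hu et al. (2024), switching to noise prediction thus raises the minimal width from $d$ to at least $2d-2$.

**Remark 4.1 (Comparing with Existing Works).** Kang et al. (2026, Section 3.3) assume that the noisy token can be recovered affinely from the last hidden state. They then show that exact denoising needs width $d$ plus the rank of a residual covariance, which is at most $2d$. Corollary 4.3 derives the threshold $2d$ with no assumption on the representation, and identifies exactly which targets incur it. Their bound is stronger in other respects: it is an explicit $L^2$ formula, and it restricts neither attention nor the Lipschitz constant.

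**Remark 4.2 (Guidance).** Distilling classifier-free guidance brings the obstruction back, even for clean-data prediction. Let $h\sim N(\xi,\alpha I)$ with $\xi\sim N(0,(1-\alpha)I)$, and let the prompt be $\xi\xi^\top$. The unconditional denoiser is $\beta^2x$. At guidance strength $\omega>0$, the guided denoiser is
$$(1+\omega)q-\omega\beta^2x=(1+\omega)G_\kappa,\qquad\kappa=\frac{\omega\beta^2}{1+\omega}>0.$$
For small $\alpha$, Theorem 4.2 applies on the prompts with $\|\xi\|=\mu$.

### 4.3 Unconditional Generation

**Proposition 4.4 (A Single Distribution).** Fix $t$ with $\kappa(t)>0$. There are an admissible distribution, a compact set $Q$ and $\Delta>0$ such that every network with memory $M<3n/2$ has $\sup_Q\|f-G_\kappa\|\ge\Delta$ at time $t$. The $L^2$ bound of Theorem 4.2 also holds.

By (4.1), the architecture of Hu et al. (2024) therefore needs its skip connection even without prompts, whenever $d\ge5$ and $L\ge2d$.

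**Remark 4.3 (Role of the Lipschitz Bound).** Without this bound, the gap disappears for a fixed distribution and time. Indeed, backbones of width $d$ and type $(2,1,4)$ approximate every compactly supported continuous map in $L^2$ (Yun et al., 2020, Theorem 3). Proposition 4.4 shows that the steep transitions in that construction can be unavoidable.

## 5 Discussion and Concluding Remarks

A denoiser is monotone, so a network can deform its input into the answer in place. A noise predictor must send neighborhoods of different modes onto the same set. Doing this continuously across prompts requires room for a second copy of the latent.

**Practical Guidance.** When the width is close to the token dimension and attention is low-rank, our results favor clean-data prediction. They also favor applying guidance outside the network. Extra depth and larger feed-forward layers do not compensate for a narrow stream.

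**Limitations and Future Direction.**

- For softmax attention with $rm\ge d$, our lower bound says nothing new unless the attention layers are injective. Extra skip connections inside the backbone count as additional width.
- The $L^2$ lower bound concerns the worst prompt and decays exponentially in $n$. It rules out convergence, but does not by itself explain the size of the empirical gaps.
- Theorem 3.1 gives no bound on depth.
- Without conditioning, we place the factor between $3/2$ and $2$ and do not determine it.

## References

- J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. ICLR, 2023.
- M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. ICML, 2023.
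- B. Chu, B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
- Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. Preprint, 2022.
- J. Y.-C. Hu, W. Wu, Z. Song, H. Liu. On statistical rates and provably efficient criteria of latent diffusion transformers (DiTs). NeurIPS, 2024.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. Preprint, 2023.
- J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR, 2019.
- G. Kang, P. Liu, B. Qian, X. Cheng. The noise-transmission burden of diffusion network. arXiv:2610.34834, 2026.
- T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
- D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
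- T. Li, K. He. Back to basics: let denoising generative models denoise. arXiv:2511.13720, 2025.
- T. Liang et al. Residual-stream burden shapes representation learning in diffusion transformers. arXiv:2609.33895, 2026.
- J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
- W. Peebles, S. Xie. Scalable diffusion models with transformers. ICCV, 2023.
- T. Salimans, J. Ho. Progressive distillation for fast sampling of diffusion models. ICLR, 2022.
- T. Teshima et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.
- B. Zheng, N. Ma, S. Tong, S. Xie. Diffusion transformers with representation autoencoders. arXiv:2510.11690, 2025.

# Appendix

## A Related Works

**Prediction Targets.** Zheng et al. (2025) prove a loss floor when the width is below the token dimension. Kang et al. (2026) and Kim (2026) prove floors for noise prediction through linear input bottlenecks. Liang et al. (2026) attribute the empirical gap to the cost of carrying noise along the residual stream. Theorem 4.1 quantifies one such cost.

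**Minimal Width.** Topological lower bounds for narrow feed-forward networks appear in Johnson (2019) and Hwang (2023). Chu and Weinkove (2026) use immersions of projective spaces, and are closest in method to Proposition 4.4. These works use activations that are monotone or limits of injective functions. Residual blocks can fold their input, so they need a different argument. For arbitrary activations, Cai (2023) proves a lower bound equal to the larger of the input and output dimensions. Our use of odd difference maps follows the classical deleted-product method (see Matoušek, 2003).

**Approximation by Flows.** Splitting a flow into one-coordinate updates is used by Duan et al. (2022) and Cai (2023). Teshima et al. (2020) give a related decomposition of diffeomorphisms. Separating tokens by positional offsets comes from Yun et al. (2020). Borrowing and restoring a register follows Ben-Or and Cleve (1992). We combine these ideas in an exact simulation by transformers, and add global Lipschitz control.

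## B Proofs of Section 3

### B.1 Auxiliary Lemmas for Theorem 3.1

A *bend* on $\mathbb R^N$ is a map $z\mapsto z+\gamma(c)\,\mathrm{ReLU}(z_1-b)\,e_1$ with $\gamma$ continuous. A *chain* is a finite composition of bends and of matrices in $SL(N)$ that do not depend on $c$.

Let $\psi:\mathbb R\to\mathbb R$ be PL with breakpoints $b_1<\dots<b_p$. Suppose it is the identity left of $b_1$ and has slope $\pi_i>0$ just right of $b_i$. Put $\pi_0=1$. Comparing slopes shows that
$$\psi=\psi_1\circ\dots\circ\psi_p,\qquad\psi_i(z)=z+(\pi_i/\pi_{i-1}-1)\,\mathrm{ReLU}(z-b_i).\tag{B.1}$$

**Lemma B.1 (Approximation by Chains).** Let $N\ge2$. Let $H:\mathbb R^N\times\mathcal C\to\mathbb R^N$ and $\nabla_zH$ be continuous. Suppose that each $H_\theta:=(1-\theta)\,\mathrm{id}+\theta H$, for $\theta\in[0,1]$, is a diffeomorphism whose inverse is jointly continuous in $(z,\theta,c)$. Then for every cube $Q$ and $\epsilon>0$, there is a chain $F$ such that, for all $c$, the map $F-H$ has supremum norm and Lipschitz constant at most $\epsilon$ on $Q$.

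*Proof.* All estimates are uniform in $c$.

**Step 1: Ridge fields.** The maps $H_\theta$ form the flow of $U(z;\theta,c):=(H-\mathrm{id})(H_\theta^{-1}z)$. Both $U$ and $\nabla_zU$ are continuous. Let $K$ be a closed ball containing the unit neighborhood of all trajectories that start in $Q$.

Polynomials are dense in $C^1(K)$. A partition of unity in $(\theta,c)$ therefore approximates $U$ in $C^1(K)$ by a finite combination of fixed polynomial fields with continuous coefficients. Every polynomial is a combination of powers of nonzero linear forms. Also, for $\xi\ne0$, the vectors $v$ with $\xi^\top v=1$ span $\mathbb R^N$. So we may write the approximating field on $K$ as
$$\tilde U(z;\theta,c)=\sum_ia_i(\theta,c)\,g_i(\xi_i^\top z)\,v_i,\qquad\xi_i^\top v_i=1,\quad g_i\in C_c^\infty(\mathbb R).$$
Apply Grönwall's inequality first to the trajectories and then to their variational equations. It shows that the time-one flow of $\tilde U$ tends to $H$ in $C^1(Q)$ as $\tilde U\to U$. Fix a sufficiently accurate $\tilde U$.

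**Step 2: Splitting.** Divide $[0,1]$ into $J$ steps. In step $j$, apply in turn the maps
$$z\mapsto z+J^{-1}a_i(j/J,c)\,g_i(\xi_i^\top z)\,v_i.\tag{B.2}$$
Their composition equals $\mathrm{id}+J^{-1}\tilde U(\cdot\,;j/J,c)+o(J^{-1})$ in $C^1(\mathbb R^N)$. So does the exact flow over that step. The discrete Grönwall inequality, applied to values and then to Jacobians, gives $C^1$ convergence as $J\to\infty$. Fix $J$ so large that the error is small and $|a_ig_i'|\le J/2$.

**Step 3: Interpolation.** Replace each $g_i$ by its PL interpolant on a fine grid. As the mesh shrinks, each factor (B.2) changes by $o(1)$ in supremum norm and in Lipschitz seminorm. The same holds for their finite composition. This follows by induction from the following bound, for smooth $A$ and Lipschitz $A',C,C'$:
$$\mathrm{Lip}(A'\circ C'-A\circ C)\le\mathrm{Lip}(A'-A)\,\mathrm{Lip}\,C'+\|\nabla A\|_\infty\mathrm{Lip}(C'-C)+\|\nabla^2A\|_\infty\|C'-C\|_\infty\mathrm{Lip}\,C .$$

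Finally, choose a matrix in $SL(N)$ whose first row is $\xi_i^\top$ and whose other rows span $v_i^\perp$. It conjugates the interpolated factor to an increasing PL map of $z_1$ alone. That map has fixed breakpoints and slopes continuous in $c$. By (B.1), it is a composition of bends. ∎

From now on, a *stack* is a composition of blocks of type $(1,1,3)$ and width $w\ge3$, with $W_K=W_Q=0$ and with $c$ entering only through scalar gates. A stack commutes with column permutations. It is globally Lipschitz, uniformly in $c$.

A *clip* is the projection of $\mathbb R$ onto a closed interval. A *fold* at $b$ is the map $z\mapsto z-2\,\mathrm{ReLU}(z-b)$.

**Lemma B.2 (Row Operations).** Let $a\ne b$ be rows, and let $g$ be PL. Stacks perform each of the following exactly, on all inputs.

- **(O1)** Add $g(Z_{bj})$ to $Z_{aj}$ for every $j$.
- **(O2)** Apply a clip, a fold or an increasing PL bijection to every entry of row $a$.
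- **(O3)** Add $\sum_kg(Z_{bk})$ to every entry of row $a$.

*Proof.* For (O1), write $g$ as a constant plus a combination of ReLUs, and add one term per block. For (O2), clips, folds and affine maps use at most two hidden units, and (B.1) gives the rest.

Uniform attention adds any multiple of the sum of one row to another row. For (O3), pick a third row $e$. Add $g(\text{row }b)$ to row $e$, and add the sum of row $e$ to row $a$. Then subtract $g(\text{row }b)$ from row $e$, and subtract the sum of row $e$ from row $a$. ∎

For $A>0$, let $\phi_A$ be the composition of the folds at $(4L-1)A,(4L-3)A,\dots,A$, applied in this order. It is 1-Lipschitz and maps $[-A,(4L+1)A]$ into $[-A,A]$. It satisfies $\phi_A(4Aj+z)=z$ for $|z|\le A$ and $1\le j\le L$. Let $E_A$ be the matrix whose $j$-th column has all entries equal to $4Aj$.

**Lemma B.3 (Exact Simulation).** Let $F$ be a chain on $\mathbb R^{w\times L}$, and let $Q$ be a cube. For every sufficiently large $A$, some stack maps $X+E_A$ to $F(X,c)$ for all $X\in Q$ and $c\in\mathcal C$.

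*Proof.* We keep the state in the form $X+E_A$, with all entries of $X$ in $[-A,A]$. Let $\rho_j$ be a PL function that equals $z-4Aj$ on $4Aj+[-A,A]$ and vanishes on $4Ak+[-A,A]$ for the other tokens $k$.

The group $SL(wL)$ is generated by the operations that add $\gamma X_{bk}$ to $X_{aj}$, where $(a,j)\ne(b,k)$. To perform one, pick a row $e\notin\{a,b\}$ and proceed as follows.

1. Subtract $\gamma X_{ej}$ from $X_{aj}$, using (O1) with $-\gamma\rho_j$.
2. Add $X_{bk}$ to all of row $e$, using (O3) with $\rho_k$.
3. Add $\gamma X_{ej}$ to $X_{aj}$.
4. Subtract $X_{bk}$ from all of row $e$.

For a bend with $|b|\le A$, apply the following gated layer to row 1:
$$z\mapsto z+\gamma(c)\big[\mathrm{ReLU}(z-4A-b)-2\,\mathrm{ReLU}(z-5A)+\mathrm{ReLU}(z-6A+b)\big].$$
The bracket equals $\mathrm{ReLU}(X_{11}-b)$ on the first token and vanishes on the others.

The values of $X$ after all these steps do not depend on $A$, and they are bounded on $Q\times\mathcal C$. So a large $A$ keeps them in range. Finally, apply $\phi_A$ to every row. ∎

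Outside the cube, a token can drift into another token's address, and the simulation may then have a huge derivative. The next lemma repairs this. We write $\bar X$ for $X\in\mathbb R^{d\times L}$ padded with zero rows.

**Lemma B.4 (Global Lipschitz Extension).** Let $A\ge2R$. Let $\mathcal N$ be a stack followed by a fixed $W_{\rm out}$. Suppose that $F(X,c):=\mathcal N(\bar X+E_A,c)$ is $\Lambda$-Lipschitz on $[-2R,2R]^n$ for all $c$. For every $\epsilon>0$, there is a bounded backbone, built from a stack, that equals $F$ on $[-R,R]^n$ and is $(\Lambda+\epsilon)$-Lipschitz on $\mathbb R^n$.

*Proof.* For $1\le k\le L$, put $I_k=4Rk+[-R,R]$ and $J_k=4Rk+[-\frac32R,\frac32R]$. A row *fills* $(I_k)$ if each $I_k$ contains exactly one of its entries, and likewise for $(J_k)$. Let $\chi_k$ be PL, equal to $1$ on $I_k$ and to $0$ off $J_k$. Let $\lambda$ be PL and equal to $4Rk$ on each $J_k$.

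**Guards.** Suppose row $a$ has entries in $[-R,R]$. To *guard row $a$ by row $b$*, do the following for $k=1,\dots,L$: add $2R\big(1-\sum_j\chi_k(Z_{bj})\big)$ to row $a$, and then clip row $a$ to $[-R,R]$. A guard has three properties.

- If row $b$ fills $(I_k)$, it does nothing.
- If row $b$ does not fill $(J_k)$, then some $J_k$ contains no entry. That round sets all of row $a$ to $R$, so the result is independent of the old row $a$.
- For fixed values of the sums, it acts entrywise by a 1-Lipschitz function.

**Construction.** Let $W_{\rm in}X=\bar X$. Let $E$ have entry $\tau j$ in position $(1,j)$ and zeros elsewhere, with $\tau$ large. Perform the following steps, using Lemma B.2.

1. Clip rows $2,\dots,d$ to $[-R,R]$. To row 1, apply the PL map that translates each window $\tau k+[-R,R]$ onto $I_k$, is affine between windows, and is constant beyond them. Off the windows, its slope is at most $\delta:=2R/(\tau-2R)$.
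2. Guard rows $2,\dots,d$ by row 1.
3. Add $\lambda(\text{row }1)$ to row 2. Then apply $\phi_R$ to row 1.
4. Guard row 1 by row 2.
5. Add $(A/R)\lambda(\text{row }2)$ to every other row. To row 2, apply an increasing PL bijection that translates each $J_k$ to have center $4Ak$. Then apply $\mathcal N$.

On $[-R,R]^n$ the guards do nothing, and the output is $F$. The output is bounded because Step 1 has bounded range.

**Cells.** Let $\mathcal M$ denote Steps 2–5. It has a global Lipschitz constant $\Lambda'$ that is independent of $\tau$ and $c$. A *cell* is a set of outputs of Step 1 of the following form. Rows $2,\dots,d$ range over $[-R,R]$, and each entry of row 1 either ranges over one given $I_k$ or is frozen. On a cell, the values $\chi_k(Z_{1j})$ and $\lambda(Z_{1j})$ are constant, and so is membership of $Z_{1j}$ in $J_k$.

We claim that $\mathcal M$ is $\Lambda$-Lipschitz on every cell. There are three cases.

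- Row 1 fills $(J_k)$. After Step 3, row 2 fills $(I_k)$ in a fixed order, and Step 4 does nothing.
- Row 1 does not fill $(J_k)$, but row 2 does after Step 3. Then rows $2,\dots,d$ are constant on the cell, and Step 4 has constant sums.
- Neither row fills $(J_k)$. Then rows $2,\dots,d$ are constant, and Step 4 makes row 1 constant too.

In the last case, $\mathcal M$ is constant. In the first two, $\mathcal N$ receives a fixed column permutation of $\bar X+E_A$, where $X\in[-2R,2R]^n$ is a 1-Lipschitz function of the point in the cell. Since $\mathcal N$ commutes with column permutations, the claim follows.

**Conclusion.** Cut any input segment into finitely many pieces, so that on each piece every entry of row 1 stays in one linear piece of the map in Step 1. Let $X,X'$ be the ends of a piece. Move between their images under Step 1 in two stages.

First change the entries of row 1 that come from outside the windows. This changes the output by at most $\Lambda'\delta\|X-X'\|$. The remaining move lies in one cell, and changes the output by at most $\Lambda\|X-X'\|$. Choose $\tau$ so that $\Lambda'\delta\le\epsilon$. ∎

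### B.2 Main Proof of Theorem 3.1

We may assume $\epsilon\le1$. Weak continuity and Gaussian smoothing make $G_\kappa$ and $\nabla_xG_\kappa$ jointly continuous. The laws $P_c$ have uniformly bounded fourth moments. So we can choose $R$ with $Q\subset[-R,R]^n$ and
$$\mathbb E_{P_c}\Big[\big(1+(2\Lambda_\kappa+1)\|x\|\big)^2\,\mathbf 1\{x\notin[-R,R]^n\}\Big]\le\epsilon^2/2\qquad\text{for all }c.$$

If $\kappa\le0$, let $H=G_\kappa+\eta\,\mathrm{id}$ for a small $\eta\in(0,1)$, and let $W_{\rm out}=I$. By (2.1), each $H_\theta$ is the gradient of a smooth $\eta$-strongly convex function. It is therefore a diffeomorphism. The bound $\|H_\theta^{-1}(z)-x\|\le\|z-H_\theta(x)\|/\eta$ shows that the inverse is jointly continuous.

Otherwise, let $H(x,x')=(x,x'+G_\kappa(x,c))$ on $\mathbb R^{2d\times L}$, and let $W_{\rm out}$ select $x'$. Then $H_\theta^{-1}(x,x')=(x,x'-\theta G_\kappa(x,c))$.

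In both cases, Lemmas B.1 and B.3 give a map $F$ of the form required by Lemma B.4. We can arrange that on $[-2R,2R]^n$ it is within $\epsilon/2$ of $G_\kappa$ and is $(\Lambda_\kappa+\epsilon/2)$-Lipschitz. Lemma B.4 then gives a bounded, globally $(\Lambda_\kappa+\epsilon)$-Lipschitz backbone $f$ that equals $F$ on $[-R,R]^n$.

Comparing with $x=0$, we get $\|f(x,c)-G_\kappa(x,c)\|\le1+(2\Lambda_\kappa+1)\|x\|$ everywhere. The squared $L^2(P_c)$ error is thus at most $\epsilon^2/4+\epsilon^2/2$. ∎

## C Proofs of Section 4

### C.1 Auxiliary Lemmas

We use the Borsuk–Ulam theorem in the following form: if $M\le p$, then every continuous odd map $S^p\to\mathbb R^M$ has a zero.

**Lemma C.1 (Two-Branch Obstruction).** Let $c:S^k\to\mathcal C$ be continuous and even. Let $x:S^k\times B^n\to\mathbb R^n$ be continuous, with $x(u,v)\ne x(-u,-v)$ everywhere. If a network $f$ has memory $M\le n+k$, then some $(u,v)\in S^k\times S^{n-1}$ satisfies
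$$\big\langle f(x(u,v),c(u))-f(x(-u,-v),c(u)),\,v\big\rangle\le0 .$$

*Proof.* Put $\Omega=S^k\times B^n$, so that $\partial\Omega=S^k\times S^{n-1}$. We pad all states with zeros so that they lie in $\mathbb R^M$. For a continuous map $Z:\mathbb R^n\times\mathcal C\to\mathbb R^M$, define
$$Z^\pm(u,v):=Z(x(\pm u,\pm v),c(u)),\qquad\delta Z:=(Z^+-Z^-)|_{\partial\Omega}.$$
Since $c$ is even, $\delta Z$ is odd under $(u,v)\mapsto(-u,-v)$.

Suppose for contradiction that $\langle\delta f,v\rangle>0$ on $\partial\Omega$. Call $Z$ *sufficient* if $Z(x,c)=Z(x',c)$ implies $f(x,c)=f(x',c)$. Every hidden state is sufficient. If $Z$ is sufficient, then $\delta Z$ has no zero.

Call an odd map $\partial\Omega\to\mathbb R^M\setminus\{0\}$ *fillable* if it extends to a continuous odd map $\Omega\to\mathbb R^M\setminus\{0\}$. A homotopy through odd maps with no zero preserves fillability: place the homotopy on the collar $\frac12\le\|v\|\le1$, and rescale the old extension to fit inside. In particular, a continuous path of sufficient maps $Z$ preserves the fillability of $\delta Z$.

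The input state has a fillable difference, by the hypothesis on $x$. We show that each layer $Z\mapsto Z'$ preserves this property.

**Additive layers.** Let $Z'=Z+Va$. Consider the path
$$Z_\theta=\big(Z+\theta Va,\ \theta(1-\theta)a\big)\in\mathbb R^{wL+\ell},\qquad\theta\in[0,1].\tag{C.1}$$
Its ends are $Z$ and $Z'$. For $0<\theta<1$, the pair $(Z_\theta,c)$ determines $a$, and hence $Z$. So the whole path is sufficient.

**Summary layers.** First append the summary along the path $(Z,\theta S)$. Then replace the tokens of $Z$ by those of $Z'$ one at a time, keeping $S$ stored. Each intermediate state, together with $c$, determines $Z'$ and is therefore sufficient. Consecutive states differ in only $w$ coordinates, so a path of the form (C.1) joins them in $\mathbb R^{wL+s+w}$. Finally, follow the path $(Z',(1-\theta)S)$.

**Injective layers.** Let $Z'=\Phi(Z)$, and extend $\Phi$ by the identity on the padding. Let $g$ fill $\delta Z$. The map $\bar Z:=(Z^++Z^-)/2$ is even and is defined on all of $\Omega$. Evaluating $\Phi$ at the condition $c(u)$, consider
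$$\Phi(\bar Z+g/2)-\Phi(\bar Z-g/2).$$
This map is odd, has no zero by injectivity, and equals $\delta Z'$ on $\partial\Omega$.

It follows that $\delta f$ is fillable. The straight-line homotopy from $\delta f$ to the map $(u,v)\mapsto v$ has no zero. Hence $(u,v)\mapsto v$ has a filling on $S^k\times B^n$. Glue this filling to the map $(u,v)\mapsto v$ on $B^{k+1}\times S^{n-1}$. We obtain an odd map with no zero from $\partial(B^{k+1}\times B^n)$ to $\mathbb R^M$. Radial projection identifies this boundary with $S^{n+k}$ and respects negation. Since $M\le n+k$, this contradicts the Borsuk–Ulam theorem. ∎

**Lemma C.2 (Gradient Fields Occur as Targets).** Fix $t$ with $\kappa=\kappa(t)>0$. Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth, $Q$ compact and $\epsilon>0$. There are an admissible distribution and $\zeta>0$ such that $\|G_\kappa-\zeta\nabla\varphi\|\le\zeta\epsilon$ on $Q$ at time $t$.

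*Proof.* Write the latent density as $p_0(h)\propto e^{\beta^2\|h\|^2/2\sigma}\nu(\beta h)$. Expanding the Gaussian kernel gives
$$q(x)=\sigma\nabla\log\int e^{\langle x,z\rangle/\sigma}\nu(z)\,dz.\tag{C.2}$$
Take $\nu(z)=e^{-\|z\|^2/(2\kappa\sigma)}(1+\zeta g(z)/\sigma)$. The right side of (C.2) becomes
$$\kappa x+\frac{\zeta\,\nabla\mathcal Sg(x)}{1+\zeta\,\mathcal Sg(x)/\sigma},\qquad\mathcal Sg(x):=\mathbb E_{z\sim N(0,I)}\,g(\kappa x+\sqrt{\kappa\sigma}\,z).$$
The operator $\mathcal S$ multiplies the top-degree part of a polynomial by a power of $\kappa$, so it is a bijection on polynomials. Choose a polynomial $g$ with $\|\nabla\mathcal Sg-\nabla\varphi\|<\epsilon/2$ on $Q$. This inequality survives multiplying $g$ by a smooth cutoff of large radius. Then choose $\zeta$ so small that $\nu>0$ and the desired bound holds strictly.

Finally, replace $\nu$ by
$$\chi\nu+(1-\chi)\,e^{-\|z\|^2/2\sigma-\|z\|^2/2\beta^2},$$
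where $\chi$ is a smooth compactly supported cutoff of large radius. By dominated convergence, this changes (C.2) arbitrarily little on $Q$.

Now $p_0$ is the standard Gaussian density times a smooth positive function $b$ that is constant outside a compact set. For every $t'\ge0$, the density $p_{t'}$ is the standard Gaussian density times $\mathbb E\,b(\beta(t')x+\sqrt{\sigma(t')}z)$. This factor is bounded below and has bounded derivatives, uniformly in $t'$. So Assumption 2.1 holds. ∎

### C.2 Proof of Theorem 4.1

Apply Lemma C.1 with $k=n-1$ and $x(u,v)=\lambda u+\rho v$. Its hypothesis holds because $x(-u,-v)=-x(u,v)\ne0$.

Put $\psi(u,v)=\langle f(\lambda u+\rho v,c(u)),v\rangle$. The lemma gives unit vectors with $\psi(u,v)+\psi(-u,-v)\le0$. One of the two terms is therefore nonpositive. ∎

### C.3 Proof of Theorem 4.2

The noisy latent has law $\frac12N(\beta\mu u,\bar\sigma I)+\frac12N(-\beta\mu u,\bar\sigma I)$. Differentiating its log-density gives (4.2). At every time we have $\bar\sigma\ge\alpha$, so the score is $(\alpha^{-1}+\mu^2\alpha^{-2})$-Lipschitz. The tails are uniformly Gaussian, and the law is continuous in $uu^\top$. Hence the family is admissible.

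**Proof of (1).** The map $-f$ is a network with the same memory. Apply Theorem 4.1 to it, with $c(u)=(t,uu^\top)$, $\lambda=\Delta/a$ and $\rho=(1-\eta/2)\lambda$. We obtain a point $x=\lambda u+\rho v$ with $\langle f(x,y),v\rangle\ge0$.

Since $\langle u,x\rangle\ge\eta\lambda/2$, the value $\vartheta$ of the hyperbolic tangent in (4.2) is at least $1-\eta/2$ once $\mu$ is large. Then
$$-\langle G_\kappa(x,y),v\rangle=a\rho+\Delta(1-\vartheta)\langle u,v\rangle\ge(1-\eta)\Delta .$$
Thus $\langle f-G_\kappa,v\rangle\ge(1-\eta)\Delta$ at $x$, and $\|x\|\le2\Delta/a$.

**Proof of (2).** The error $f-G_\kappa$ is $(\Lambda+\Lambda_\kappa)$-Lipschitz. So its norm is at least $(1-\eta)\Delta/2$ on the ball around $x$ of radius $(1-\eta)\Delta/\big(2(1+\Lambda+\Lambda_\kappa)\big)$. All such balls lie in one compact set, on which $p_{t,y}$ is bounded below uniformly in $y$. Integrating over the ball proves the claim. ∎

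### C.4 Proof of Corollary 4.3

Theorem 3.1 gives all the upper bounds, since a uniform head of size one is a summary layer of size one.

Width $w<d$ never suffices, by the usual rank argument. Take centered isotropic Gaussian data for which $G_\kappa$ is a nonzero multiple of $x$ at some time. The backbone is constant along a direction given by the kernel of $W_{\rm in}$. Its $L^2$ error is therefore bounded below.

Now let $w\ge d$, and suppose $\kappa(t)>0$. In case (1), if $w\le2d-rm-1$, then (4.1) and $w\le L$ give $M\le(2d-1)L<2n$. In case (2), if $w\le2d-1$, then
$$M\le(2d-1)L+s+2d-1<2n .$$
In both cases, Theorem 4.2 contradicts the property in Definition 2.2. ∎

### C.5 Proof of Proposition 4.4

Let $k=\lceil n/2\rceil-1$, so that $2k+1\le n$ and $M\le n+k$. By Whitney's embedding theorem, $\mathbb{RP}^k$ embeds smoothly in $\mathbb R^n$. View the embedding as an even map $\iota:S^k\to\mathbb R^n$.

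The normal bundle, tensored with the tautological line bundle, has rank $n-k>k$. By transversality, it has a smooth section with no zero. Equivalently, there is a smooth unit normal field $e(u)$ with $e(-u)=-e(u)$.

On a tubular neighborhood, define
$$\psi(x)=|\langle e(u),x-\iota(u)\rangle|,$$
where $\iota(u)$ is the nearest point of the embedded manifold. Put $j(u)=\iota(u)+\eta e(u)$ for a small $\eta>0$. Near $j(u)$, the function $\psi$ is smooth, with Hessian bounded independently of $\eta$. Since $e$ is a unit normal field, $\nabla\psi(j(u))=e(u)$.

Let $\varphi$ be a smooth function that equals $\|x\|^2/2-\eta\psi(x)$ near $j(S^k)$. Then $\nabla\varphi(j(u))=\iota(u)$, and $\nabla^2\varphi(j(u))=I+O(\eta)$ is invertible. By the inverse function theorem and compactness, for small $\rho>0$ there is a continuous map $x:S^k\times B^n\to\mathbb R^n$ with
$$x(u,0)=j(u),\qquad\nabla\varphi(x(u,v))=\iota(u)+\rho v .$$
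Since $\|j(u)-j(-u)\|=2\eta$, a small $\rho$ also ensures that $x(u,v)\ne x(-u,-v)$.

Let $Q$ be the image of $x$, and apply Lemma C.2 with $\epsilon=\rho/2$. For all unit vectors $u$ and $v$, we get
$$\big\langle G_\kappa(x(u,v))-G_\kappa(x(-u,-v)),\,v\big\rangle\ge2\zeta\rho-\zeta\rho=\zeta\rho .$$
By Lemma C.1 with constant $c$, the same expression with $f$ in place of $G_\kappa$ is nonpositive for some $(u,v)$. Hence $\|f-G_\kappa\|\ge\Delta:=\zeta\rho/2$ at one of the two points. The $L^2$ bound follows as in Section C.3. ∎
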